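# A Short Proof of the Meilă–Shi Theorem on Piecewise Constant Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, complete proof of the theorem of Meilă and Shi that characterizes the diagonalizable matrices with piecewise constant eigenvectors. We expand the indicator vectors of the $k$ segments in an arbitrary eigenbasis and keep $k$ independent rows of the coefficient matrix. When the partition is lumpable, the inverse of this $k\times k$ matrix lists the values of the required eigenvectors on the segments. This replaces the usual appeal to the theorem that diagonalizability passes to invariant subspaces. The proof uses no polynomials, induction or inner products, and repeated eigenvalues need no special treatment.

## 1 Introduction

This paper concerns the linear algebra behind *spectral segmentation*. Methods such as the Normalized Cut algorithm [11] group together the pixels on which certain eigenvectors take nearly equal values. Meilă and Shi [7, Proposition 2] determined when the values are exactly equal. A diagonalizable transition matrix has $k$ independent eigenvectors, with non-zero eigenvalues, that are constant on each of $k$ segments precisely when the random walk can be *lumped* into a walk on the segments with a non-singular transition matrix.

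The substantial step is to show that the lumped matrix has $k$ independent eigenvectors. The original proof takes this for granted. The later treatments we know of either assert it [9] or obtain it from general theorems on invariant subspaces and minimal polynomials [8, 10].

We show that this step requires only a choice of $k$ independent rows in a matrix of rank $k$, applied to an identity that goes back to Barr and Thomas [1]. The whole proof consists of Proposition 1 and the appendix. Section 4 compares it with the earlier arguments.

## 2 Markov walks and lumped matrices

Let $I$ be a set of $n$ pixels and $\Delta=(A_1,\dots,A_k)$ a partition of $I$ into non-empty *segments*. Let $P$ be an $n\times n$ matrix indexed by $I$. In applications $P$ is the transition matrix of a random walk, but Propositions 1 and 2 do not need this. They hold over any field, with eigenvalues and eigenvectors taken over that field.

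A vector is *piecewise constant* if it is constant on each segment. The *indicator matrix* $H$ is the $n\times k$ matrix with $H_{is}=1$ if $i\in A_s$ and $H_{is}=0$ otherwise. The vector $Hy$ takes the value $y_s$ on $A_s$. Thus $H$ has rank $k$, and the piecewise constant vectors are exactly the vectors $Hy$.

We call $P$ *lumpable*, with $k\times k$ *lumped matrix* $R$, if

$$\sum_{j\in A_t}P_{ij}=R_{st}\qquad\text{for all } s,t \text{ and all } i\in A_s. \tag{1}$$

For a random walk, this says that the probability of stepping into $A_t$ depends only on the current segment. The following matrix form of (1) is classical; see [6] and [5, Section 9.3].

**Proposition 1** *Condition (1) is equivalent to $PH=HR$.*

Indeed, the two sides of (1) are the $(i,t)$ entries of $PH$ and $HR$.

## 3 Piecewise constant eigenvectors from an arbitrary eigenbasis

Here is the theorem. As in the proof in [7], its $k$ eigenvectors are understood to be linearly independent.

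**Proposition 2 (Meilă and Shi)** *Suppose that $P$ has $n$ independent eigenvectors. Then the following are equivalent.*

*(a) $P$ has $k$ independent piecewise constant eigenvectors whose eigenvalues are non-zero.*

*(b) $P$ is lumpable and its lumped matrix $R$ is non-singular.*

The proof, given in the appendix, also yields a formula. Let the columns of $U$ be any eigenbasis of $P$, write $H=UC$, and let $M$ consist of any $k$ independent rows of $C$. Under (b), the eigenvectors in (a) can be taken to be the columns of

$$X=HM^{-1}. \tag{2}$$

Their eigenvalues are those of the $k$ columns of $U$ that correspond to the chosen rows, and these are also the eigenvalues of $R$.

The basis $U$ need not be adapted to the partition. For example, take $\Delta=(\{1,2\},\{3\})$ and

$$P=\frac14\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad U=\begin{pmatrix}1&1&0\\1&0&1\\1&-1&-1\end{pmatrix},\qquad C=\frac13\begin{pmatrix}2&1\\1&-1\\1&-1\end{pmatrix}.$$

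Only the first column of $U$ is piecewise constant. Keeping the first two rows of $C$, we obtain from (2) the eigenvectors $(1,1,1)^T$ and $(1,1,-2)^T$, with eigenvalues $1$ and $1/4$.

For completeness, we also derive the application to segmentation stated in [7]. The rest of this section is not used in the proof of Proposition 2.

**Lemma 3** *Let $P=D^{-1}S$, where $S$ is real symmetric and $D$ is diagonal with positive diagonal entries. Then $P$ has $n$ independent real eigenvectors.*

This holds because $D^{1/2}PD^{-1/2}=D^{-1/2}SD^{-1/2}$ is real symmetric, and every real symmetric matrix has a real eigenbasis.

The Modified NCut algorithm of [7] computes eigenvectors for the $k$ largest eigenvalues and groups the pixels on which they agree. The next statement says when it is exact.

**Proposition 4 (Meilă and Shi)** *Let $P$ be as in Lemma 3 and satisfy (b). Suppose that every eigenvalue of $R$ exceeds each of the remaining $n-k$ eigenvalues of $P$. Let the columns of $Z$ be independent eigenvectors for the $k$ largest eigenvalues of $P$. Then rows $i$ and $j$ of $Z$ are equal if and only if $i$ and $j$ lie in the same segment.*

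By the assumed gap, the eigenspaces of the $k$ largest eigenvalues span a space of dimension $k$. The columns of $Z$ and those of (2) are both bases of this space, so $Z=HY$ with $Y$ non-singular. For $i\in A_s$, row $i$ of $Z$ is row $s$ of $Y$. The rows of a non-singular matrix are distinct, which proves the claim.

## 4 Relationship to other proofs

Meilă and Shi [7] prove (a)⇒(b) by subtracting the eigenvector equations at two pixels of a segment and solving the resulting linear system. For the converse they lift $k$ independent eigenvectors of $R$, without showing that these exist. Existence does need an argument. Take

$$P=\frac12\begin{pmatrix}1&1&0\\0&1&1\\0&0&2\end{pmatrix}$$

with the partition into single pixels. Then $R=P$ is stochastic and non-singular, but has only two independent eigenvectors. So a proof of (b)⇒(a) has to use the hypothesis on $P$. Nilsson Jacobi and Görnerup [9, Theorem 2] use the same lifting, and state without proof that $R$ inherits diagonalizability from $P$.

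The shortest earlier argument we know is the one given by Nilsson Jacobi [8, Section 2]. By $PH=HR$, the space $V$ of piecewise constant vectors is invariant. One then quotes the theorem that an invariant subspace of a diagonalizable matrix is spanned by eigenvectors. That theorem contains the whole difficulty, so a fair comparison must include its proof. There are three usual ones.

- **Polynomials.** The minimal polynomial of $P|_V$ divides that of $P$, and so is a product of distinct linear factors. One then proves, by Lagrange interpolation or a decomposition of kernels, that this forces diagonalizability (see [2]). Rather, Wang and Li [10] apply this criterion to the lumped matrix.
- **Induction.** One splits a vector of $V$ into components with distinct eigenvalues. Applying $P-\lambda$ and inducting on the number of components shows that each lies in $V$ [4, exercises of Section 5.4]. A basis is then extracted from these components.
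- **Complements.** One constructs an invariant complement of $V$, checks that the projection onto $V$ along it commutes with $P$, and projects an eigenbasis. A basis is then extracted from the images. This is the viewpoint of semisimplicity (see [3]).

Each route needs an auxiliary construction to produce eigenvectors *inside* $V$. Our proof needs none, because the equation $PH=HR$, written in an eigenbasis of $P$, already says that every non-zero row of $C$ is a left eigenvector of $R$. All that remains is to extract a basis and invert it. We never group the eigenvalues or ask whether two of them are equal.

The ingredients are old. Since $C=U^{-1}H$, its rows are left eigenvectors of $P$ summed over the segments. Barr and Thomas [1] observed, as recounted in [9], that such a sum is either zero or a left eigenvector of $R$, and used this as a necessary condition for lumpability. In abstract terms, our step is the transpose of the familiar fact that an eigenbasis maps onto a spanning set in the quotient by an invariant subspace. Our contribution is only to combine these observations into a direct proof of Proposition 2, with formula (2). We have not seen the theorem proved this way, although so elementary an argument may have been noticed before.

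## 5 Conclusions

The Meilă–Shi theorem follows, at full strength, from matrix multiplication and two facts about rank: a matrix of rank $k$ has $k$ independent rows, and a square matrix of full rank is invertible.

The random walk suggests why this route is short. Right eigenvectors behave like functions on the pixels, and only special functions pass to the segments. Left eigenvectors behave like distributions, and every distribution passes to the segments by summation. It is therefore easier to find the left eigenvectors of the lumped walk first, and to recover the right ones by a single inversion.

## A Proof of Proposition 2

"(a)⇒(b)" Let the given eigenvectors be the columns of $X$, so that $PX=X\Lambda$ with $\Lambda$ diagonal and non-singular. They are piecewise constant, so $X=HY$ for a $k\times k$ matrix $Y$. They are independent, so $Y$ is invertible. Hence

$$PH=PXY^{-1}=H\,(Y\Lambda Y^{-1}).$$

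By Proposition 1, $P$ is lumpable with the non-singular lumped matrix $Y\Lambda Y^{-1}$.

"(b)⇒(a)" By hypothesis $PU=U\Gamma$, with $U$ invertible and $\Gamma$ diagonal. Put $C=U^{-1}H$. Multiplying $PH=HR$ on the left by $U^{-1}$ gives

$$\Gamma C=CR. \tag{3}$$

Like $H$, the matrix $C$ has rank $k$, so some $k$ of its rows form an invertible matrix $M$. Since $\Gamma$ only rescales each row of $C$, keeping these rows in (3) gives

$$\Lambda M=MR,$$

where $\Lambda$ is the diagonal matrix of the corresponding $k$ diagonal entries of $\Gamma$. The columns of $X=HM^{-1}$ are independent and piecewise constant, and

$$PX=HRM^{-1}=HM^{-1}\Lambda=X\Lambda .$$

They are therefore eigenvectors of $P$. Their eigenvalues are non-zero because $\Lambda=MRM^{-1}$ is non-singular. ∎

## References

[1] D. R. Barr and M. U. Thomas. An eigenvector condition for Markov chain lumpability. *Operations Research*, 25(6):1028–1031, 1977.

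[2] K. Conrad. The minimal polynomial and some applications. Expository notes, University of Connecticut.

[3] K. Conrad. Semisimplicity. Expository notes, University of Connecticut.

[4] S. H. Friedberg, A. J. Insel, and L. E. Spence. *Linear Algebra*. Prentice Hall, 4th edition, 2003.

[5] C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.

[6] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[7] M. Meilă and J. Shi. A random walks view of spectral segmentation. In *Artificial Intelligence and Statistics (AISTATS)*, 2001.

[8] M. Nilsson Jacobi. A robust spectral method for finding lumpings and meta stable states of non-reversible Markov chains. *Electronic Transactions on Numerical Analysis*, 37:296–306, 2010. arXiv:0810.1127.

[9] M. Nilsson Jacobi and O. Görnerup. A dual eigenvector condition for strong lumpability of Markov chains. arXiv:0710.1986, 2007.

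[10] B. A. Rather, J. Wang, and Z. Li. On the quotient matrix and its distinct eigenvalues. arXiv:2604.03194, 2026.

[11] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8):888–905, 2000.
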